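\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\eps}{\epsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hE}{\widehat{\mathbf{E}}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Agnostic Learning of Disjunctions on Unknown Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

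\begin{document}
\maketitle

\begin{abstract}
Feldman and Kothari showed that disjunctions over $\zo^n$ are agnostically learnable in time $n^{O(\log(1/\eps))}$ on symmetric distributions. We obtain this running time on every mixture of polynomially many weakly dependent distributions. Specifically, we give an algorithm that runs in time $\poly(k)\cdot n^{O(\log(1/\eps))}$ on any mixture of $k$ distributions that are $\ell_\infty$-independent with a constant parameter. Such components include product distributions, uniform distributions on a layer of the cube, strongly Rayleigh measures and high-temperature Ising models. The components are unknown and may overlap arbitrarily. Symmetric distributions are a special case with $k=n+1$. Even for mixtures of product distributions, earlier algorithms had an exponent that grows with $k$.

We also prove that the result cannot be obtained from $\ell_1$ approximation by a fixed set of basis functions: for $k=n$, any such set has size $2^{\Omega(\sqrt n)}$. Our algorithm uses a semidefinite relaxation built from the sample. At a higher level of the relaxation, it agnostically learns disjunctions, and hence PAC learns DNF formulas, in quasi-polynomial time on every unknown hidden Markov model with polynomially many states.
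\end{abstract}

\section{Introduction}

In agnostic learning \cite{KSS}, the learner receives examples with arbitrary labels and must predict almost as well as the best function in a given class. Disjunctions are among the simplest classes for which the complexity of this task is unknown, and algorithms for them yield algorithms for DNF formulas and decision trees. With no assumption on the distribution of the points, $\ell_1$ polynomial regression takes time $2^{\tilde O(\sqrt n)}$ for constant excess error \cite{KKMS}. This was improved to $2^{\tilde O(n^{1/3})}$ by Diakonikolas, Kane and Ren \cite{DKR} and by Chen, Patel and Servedio \cite{CPS}.

Much faster algorithms exist for structured distributions. Blais, O'Donnell and Wimmer \cite{BOW} achieved excess error $\eps$ in time $n^{O(\log(1/\eps))}$ on product distributions. Feldman and Kothari \cite{FK} achieved the same on symmetric distributions, in which the probability of a point depends only on its Hamming weight. A symmetric distribution is a mixture of the uniform distributions on the $n+1$ layers of the cube, and their algorithm fits a separate low-degree polynomial to each layer. This is possible because every point reveals which component it came from.

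Less is known when the components are hidden. For mixtures of $k$ product distributions, the approach of \cite{BOW} is to learn the mixture first. With the algorithms of Feldman, O'Donnell and Servedio \cite{FOS} or Chen and Moitra \cite{CM}, this puts a polynomial in $k$ into the exponent of $n$. Blanc, Lange, Strassle and Tan \cite{BLST} avoid learning the distribution, at a cost of $n^{O(d)}$, provided that the components lie on disjoint subcubes of codimension $d$. Recent work gives low-degree approximations for rich concept classes under high-temperature graphical models \cite{CGMV,FYYZ}. Such approximations do not extend to mixtures of many components, since some symmetric distributions already require degree $\Omega(\sqrt n)$ \cite{FK}.

\subsection{Our Results}

We show that the components need not be known, symmetric or distinguishable from one another. It suffices that each satisfies the following standard condition of weak dependence (see \cite{KKS}).

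\begin{definition}
A distribution $\D$ on $\zo^n$ is \emph{$\ell_\infty$-independent with parameter $b$} if, for every $\nu$ obtained from $\D$ by conditioning on the values of a (possibly empty) set of variables, and for every $i$,
\[
\sum_{j=1}^n|\Cov_\nu(x_i,x_j)|\le b\cdot\Var_\nu(x_i).
\]
We write $\M(k,b)$ for the class of mixtures of at most $k$ such distributions.
\end{definition}

Product distributions have $b=1$. The uniform distribution on a layer has $b=2$: under any conditioning, each row of its covariance matrix sums to zero and has no positive entry off the diagonal. So every symmetric distribution lies in $\M(n+1,2)$. Strongly Rayleigh measures, such as random spanning trees and determinantal processes, have $b=2$ by the stochastic covering property \cite{PP}. Ising models at high temperature have $b=O(1)$ (see \cite{KKS}). The condition is preserved by negating variables and by taking products on disjoint sets of variables.

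\begin{theorem}\label{th:main}
There is an algorithm that, given $k$, $b$ and $\eps$, agnostically learns disjunctions with excess error $\eps$ on every $\D\in\M(k,b)$. It uses $k\cdot n^{O(b^2\log(1/\eps))}$ random examples and runs in time
\[
k^{O(1)}\cdot n^{O(b^2\log(1/\eps))}.
\]
The implied constants are absolute, and the algorithm receives no other information about $\D$.
\end{theorem}

Theorem~\ref{th:main} contains the learning theorem of \cite{FK} for both symmetric and product distributions. For constant $b$, the running time stays $n^{O(\log(1/\eps))}$ with as many as $n^{O(\log(1/\eps))}$ components. In particular, it is polynomial in $n$ and $k$ for fixed $\eps$.

The algorithms of \cite{KKMS,FK} perform $\ell_1$ regression over a set of functions chosen in advance. No such set is small enough here.

\begin{theorem}\label{th:lower}
Let $\mathbb S$ be a set of real functions on $\zo^n$. Suppose that for every $\D\in\M(n,2)$ and every disjunction $c$, some $p$ in the span of $\mathbb S$ satisfies $\E_\D|c-p|\le1/12$. Then $|\mathbb S|=2^{\Omega(\sqrt n)}$.
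\end{theorem}

We instead relax the set of disjunctions to a convex set of pseudo-expectations and prove that the relaxed set cannot fit random labels on the sample. It is known that a bound of this kind yields a learner; see Rakhlin and Sridharan \cite{RS} and Kothari and Livni \cite{KL}. The relaxation is defined without reference to the components, but its analysis may use them. Certified moment bounds for hidden components have been used before to cluster separated mixtures \cite{HL,KoSS}, although we do no clustering.

The analysis has two main steps. The first is a sum-of-squares proof of a Bernstein-type moment bound for the number of satisfied literals. The second deals with the mean of that number. The proof in \cite{FK} treats large and small means as separate cases, and such a case distinction is not directly available for a pseudo-expectation. We replace it by multiplication with the square of the fraction of the component's examples that falsify the disjunction. Only a constant number of examples are ever multiplied together, which keeps the exponent of $k$ independent of $\eps$.

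The same algorithm handles distributions whose hidden state changes from one variable to the next. A \emph{hidden Markov model with $w$ states} is a Markov chain $\pi_0,\dots,\pi_n$ on $[w]$, with arbitrary time-dependent transitions, together with outputs $x_i=o_i(\pi_i)\in\zo$. Random outputs can be simulated by doubling $w$. Learning the distribution of such a model is as hard as learning parities with noise \cite{MR}.

\begin{theorem}\label{th:hmm}
There is an algorithm that, given $w$ and $\eps$, agnostically learns disjunctions with excess error $\eps$ on every hidden Markov model with $w$ states, in time $(nw)^{\polylog(n/\eps)}$.
\end{theorem}

\subsection{Applications}

Suppose that the variables are divided into $g$ unknown blocks, and that $\D$ is invariant under permutations within each block after an unknown set of variables is negated. Conditioning on the weight of each block shows that $\D\in\M((n+1)^g,2)$. Theorem~\ref{th:main} therefore gives time $n^{O(g+\log(1/\eps))}$ on such partially symmetric distributions.

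As noted in \cite{FK}, two other problems reduce in polynomial time to agnostic learning of disjunctions with excess error $\Omega(\eps/s)$ on the same marginal. They are PAC learning of $s$-term DNF formulas \cite{KKM,Fel} and agnostic learning of decision trees with $s$ leaves \cite{KK,Fel}.

\begin{corollary}
DNF formulas with $s$ terms can be PAC learned, and decision trees with $s$ leaves can be agnostically learned, from random examples in time
\begin{enumerate}
\item $k^{O(1)}\cdot n^{O(b^2\log(s/\eps))}$ on every unknown $\D\in\M(k,b)$;
\item $(nw)^{\polylog(ns/\eps)}$ on every unknown hidden Markov model with $w$ states.
\end{enumerate}
\end{corollary}

Section~\ref{sec:learn} gives evidence that the exponent $\log(1/\eps)$ and the linear dependence of the sample size on $k$ are hard to improve.

\section{Preliminaries}

Throughout, $n\ge2$, $0<\eps\le1/2$, $b$ is a positive integer, and logarithms are binary. We encode a disjunction by $z\in\zo^{2n}$, where $z_{i,\beta}=1$ if it contains the literal ``$x_i=\beta$''. For a point $x$ and an interval $I\subseteq[n]$, define the following functions of $z$:
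\[
W_{x,I}=\sum_{i\in I}z_{i,x_i},\qquad f_{x,I}=\one[W_{x,I}=0].
\]
We omit $I$ when $I=[n]$. The disjunction $z$ takes the value $1-f_x(z)$ at $x$.

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Let $P_1,\dots,P_m$ be i.i.d.\ random polynomials of degree at most $e$ in $N$ variables, with $\|P_j\|\le L$. Bounding the variance of each coefficient gives
\begin{equation}\label{eq:sample}
\E\Big\|\frac1m\sum_jP_j-\E P_1\Big\|\le\frac{(N+1)^eL}{\sqrt m}.
\end{equation}

\subsection{Agnostic Learning}

\begin{definition}
For a distribution on pairs $(x,y)\in\zo^n\times\zo$, the error of $h:\zo^n\to[0,1]$ is $\E|h(x)-y|$, and $\opt$ is the least error of a disjunction. An algorithm \emph{agnostically learns disjunctions on $\D$ with excess error $\eps$} if, from independent examples of any such distribution with marginal $\D$, it finds a hypothesis of error at most $\opt+\eps$ with probability at least $2/3$.
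\end{definition}

Our time bounds also cover evaluation of the hypothesis.

\subsection{The Relaxation}

Fix a sample $X=(x^1,\dots,x^m)$. A \emph{test} is a function $\one[W_{x^j,I}=v]$, where $j\le m$, $I$ is an interval and $v\in\{0,\dots,n\}$. A \emph{generator of level $(d,a)$} is a product of at most $d$ coordinates of $z$ and at most $a$ tests. Let $V_{d,a}$ be the span of these generators, as functions on $\zo^{2n}$.

A \emph{pseudo-expectation of level $(d,a)$} is a linear functional $\pE$ on $V_{2d,2a}$ such that $\pE1=1$ and $\pE P^2\ge0$ for all $P\in V_{d,a}$. Evaluation at a fixed $z$ is an example. For $\sigma\in\{-1,1\}^m$, put
\[
\Psi_X(\sigma)=\max_{\pE}\ \pE\sum_{j=1}^m\sigma_jf_{x^j},
\qquad
\Rad_{m,d,a}(\D)=\frac1m\,\E\,\Psi_X(\sigma),
\]
where the last expectation is over $X\sim\D^m$ and uniform $\sigma$. The following lemma is proved in Section~\ref{sec:learn}.

\begin{lemma}\label{lem:learn}
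There is an algorithm that, given $m,d,\eps$ and $a\ge1$, agnostically learns disjunctions with excess error $4\eps$ on every $\D$ with $\Rad_{m,d,a}(\D)\le\eps$. It uses $m\cdot\poly(1/\eps)$ examples and time $\poly(n^d,(mn)^a,1/\eps)$.
\end{lemma}

We write $P\preceq Q$ \emph{at level $(d,a)$} if the function $Q-P$ is a sum of squares of elements of $V_{d,a}$. This implies $\pE(Q-P)\ge0$. The notation $\pm P\preceq Q$ stands for both inequalities. We use the following rules freely.

\begin{enumerate}
\item[(R1)] Adding inequalities does not raise the level. If $P\succeq0$ and $Q\succeq0$, then $PQ\succeq0$ at the sum of the two levels. Likewise, $\pm P\preceq Q$ and $\pm P'\preceq Q'$ imply $\pm PP'\preceq QQ'$, because
\[
2(QQ'\pm PP')=(Q+P)(Q'\pm P')+(Q-P)(Q'\mp P').
\]
\item[(R2)] A generator $g$ is Boolean, so $0\preceq g\preceq1$. Hence a polynomial $P$ of degree $e$, evaluated at convex combinations of generators of level $(d,a)$, satisfies $\pm P\preceq\|P\|$ at level $(ed,ea)$.
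\item[(R3)] If $x$ is in the sample and $\varphi\ge0$ on $\{0,\dots,n\}$, then $\varphi(W_x)=\sum_v\varphi(v)\one[W_x=v]\succeq0$ at level $(0,1)$.
\item[(R4)] We have $(\sum_{i=1}^tP_i)^2\preceq t\sum_iP_i^2$. For even $r$ we have $(P+Q)^r\preceq2^{r-1}(P^r+Q^r)$, since nonnegative binary forms are sums of squares.
\end{enumerate}

\section{Mixtures of $\ell_\infty$-Independent Distributions}

We first show that a fixed basis cannot serve all of $\M(n,2)$, and then bound $\Rad$ on $\M(k,b)$.

\subsection{Lower Bound on $\ell_1$ Approximation by a Fixed Basis}

Klivans and Sherstov \cite{KS} proved a $2^{\Omega(\sqrt n)}$ bound for pointwise approximation. We use Sherstov's pattern matrix method \cite{She}, with an added truncation because an $\ell_1$ approximator need not be bounded.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $N=\lfloor n/2\rfloor$. Approximating $\mathrm{OR}$ on $N$ bits pointwise within $1/3$ requires degree $\Omega(\sqrt N)$ \cite{NS}. By linear programming duality and symmetrization, there is a symmetric $\psi:\zo^N\to\mathbb R$ with $\sum_y|\psi(y)|=1$ and $\sum_y\psi(y)\mathrm{OR}(y)\ge1/3$ that is orthogonal to all polynomials of degree less than some $r=\Omega(\sqrt N)$.

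Form $N$ disjoint pairs of variables. Let $V$ contain one random variable from each pair, and let $v\in\zo^N$ be uniform. Put
\[
c(x)=\mathrm{OR}(x_V\oplus v),\qquad\psi_c(x)=2^N\psi(x_V\oplus v).
\]
Let $\D_c$ have density $(1+|\psi_c|)/2$ with respect to the uniform distribution $\U$. Conditioning on the weight of $x_V\oplus v$ shows that $\D_c\in\M(N+1,2)\subseteq\M(n,2)$. The approximator $p_c$ of $c$ on $\D_c$ therefore satisfies
\[
\E_\U|p_c|\le2,\qquad\E_\U\big[|\psi_c|\cdot|p_c-c|\big]\le1/6.
\]

Let $T$ be the dimension of the span of $\mathbb S$. By Auerbach's lemma, the span has a basis $\phi_1,\dots,\phi_T$ with $\E_\U|\phi_i|=1$ in which every $p$ has coefficients of magnitude at most $\E_\U|p|$. By Markov's inequality, $G=\{x:\sum_i|\phi_i(x)|\le12T\}$ has uniform measure at least $11/12$. Since $\E_c|\psi_c(x)|=1$ for every $x$,
\begin{equation}\label{eq:corr}
\E_c\E_\U[\psi_c\,p_c\,\one_G]\ge\frac13-\frac1{12}-\frac16=\frac1{12}.
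\end{equation}

For $S\subseteq[N]$, let $\chi_S$ be the parity character, let $\tilde\psi(S)=\sum_y\psi(y)\chi_S(y)$, and let $V_S$ be the set of variables chosen from the pairs in $S$. Every function $g$, with Fourier coefficients $\hat g$, satisfies
\[
\E_\U[\psi_cg]=\sum_{|S|\ge r}\tilde\psi(S)\chi_S(v)\hat g(V_S).
\]
Here $|\tilde\psi(S)|\le1$. A given set of variables can equal $V_S$ for at most one $S$, and then does so with probability $2^{-|S|}$. Hence $\E_c(\E_\U[\psi_cg])^2\le2^{-r}\E_\U g^2$. Taking $g=\phi_i\one_G$ bounds the left side of \eqref{eq:corr} by $2T\cdot12T\cdot2^{-r/2}$. Thus $T^2\ge2^{r/2}/288$.
\end{proof}

\subsection{Upper Bound}

\begin{proposition}\label{prop:mix}
There are an absolute constant $a$ and parameters $d=O(b^2\log(1/\eps))$ and $m=k\cdot n^{O(d)}$ such that $\Rad_{m,d,a}(\D)\le\eps$ for all $\D\in\M(k,b)$.
\end{proposition}

We begin with a single component. Chernoff bounds under $\ell_\infty$-independence were proved by Kaufman, Kyng and Sold\`a \cite{KKS}, and martingales with a random order of exposure were used for negatively dependent variables in \cite{PP,KyS}. We need a moment bound that has a low-level proof.

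\begin{lemma}\label{lem:moment}
Let $\D$ be $\ell_\infty$-independent with parameter $b$, and let $\lambda=\E_{x\sim\D}W_x$, a linear function of $z$. For an integer $r\ge2$ and $B=40b^2r$, at level $(O(r),0)$ we have
\[
\E_{x\sim\D}(W_x-\lambda)^{2r}\preceq(B\lambda+B^2)^r.
\]
\end{lemma}

\begin{proof}
Reveal the coordinates of $x$ in a uniformly random order. At a given stage, let $F$ be the set of unrevealed coordinates and $\nu$ the conditional distribution of $x$. Define the polynomials in $z$
\[
M=\E_\nu W_x-\lambda,\qquad\rho=\E_\nu\sum_{j\in F}z_{j,x_j},\qquad U=M^2+B\rho+B^2.
\]
Initially $U=B\lambda+B^2$. At the end $U=(W_x-\lambda)^2+B^2$, so $U^r\succeq(W_x-\lambda)^{2r}$. Let $\Delta$ be the change of $U$ in one step, and let $\E$ now average over that step. It suffices to show $\E(U+\Delta)^r\preceq U^r$ at level $(O(r),0)$, since these inequalities are then only averaged and added.

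The step reveals $x_i$ for a uniform $i\in F$. Put $Y=z_{i,x_i}$ and $y=\E Y=\rho/|F|$. The change of $M$ is
\[
\xi=\sum_{j\in F}\theta_j(z_{j,1}-z_{j,0}),\qquad
\theta_j=(x_i-\E_\nu x_i)\frac{\Cov_\nu(x_i,x_j)}{\Var_\nu(x_i)},
\]
where $\theta_j=0$ if the variance vanishes. We have $\E\xi=0$. The hypothesis on $\D$ gives $\sum_j|\theta_j|\le b$ and
\[
\E|\theta_j|=\frac2{|F|}\sum_{i\in F}|\Cov_\nu(x_i,x_j)|\le\frac{2b}{|F|}\Var_\nu(x_j).
\]
Multiply the inequalities $\pm\xi\preceq b$ and $\pm\xi\preceq\sum_j|\theta_j|(z_{j,0}+z_{j,1})$ and take expectations. Since $\Var_\nu(x_j)$ is at most the probability of either value of $x_j$, we obtain $\E\xi^2\preceq2b^2y$.

The change of $\rho$ is $\xi-Y$, so $\Delta=2M\xi+\xi^2+B\xi-BY$. By (R4), $\xi^2\preceq B^2$ and $Y^2=Y$,
\[
\Delta^2\preceq4(4M^2\xi^2+\xi^4+B^2\xi^2+B^2Y)\preceq16U\xi^2+4UY.
\]
Therefore
\begin{equation}\label{eq:drift}
\E\Delta\preceq(2b^2-B)y,\qquad\E\Delta^2\preceq36b^2Uy.
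\end{equation}
Also $\pm2M\preceq U/B$ and $B\preceq U/B$, so $\pm\Delta\preceq bU/B+3bB\preceq4bU/B\preceq U/r$. By (R1), $\Delta^j\preceq\Delta^2(U/r)^{j-2}$ for $2\le j\le r$. As $\sum_{j\ge2}\binom rjr^{2-j}\le r^2$, the binomial theorem gives
\[
(U+\Delta)^r\preceq U^r+rU^{r-1}\Delta+r^2U^{r-2}\Delta^2.
\]
Together with \eqref{eq:drift}, this yields
\[
\E(U+\Delta)^r\preceq U^r+rU^{r-1}y\,(2b^2-B+36b^2r)\preceq U^r.
\]
Every product used here has $O(r)$ factors of level $(O(1),0)$.
\end{proof}

Next we approximate $f_x$ by a polynomial in $W_x$. We use the following theorem \cite{BCWZ} (see also \cite{KLS}). There is a constant $C_0\ge1$ such that, for every integer $J\ge1$ and $0<\eta\le1/2$, some polynomial $q$ of degree at most $C_0\sqrt{J\log(1/\eta)}$ satisfies $|q(v)-\one[v=0]|\le\eta$ for $v=0,\dots,J$.

\begin{lemma}\label{lem:poly}
Let $h\ge1$ and $s\ge\max\{4,C_0^2h\log(1/\eta)\}$ be integers, and let $J=hs$. There is a polynomial $q$ of degree at most $s$ such that, for all integers $v\ge0$,
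\[
|q(v)-\one[v=0]|\le\eta+(8v/J)^s.
\]
Moreover, the multilinear polynomial in $z$ that represents $q(W_x)$ has norm $n^{O(s)}$.
\end{lemma}

\begin{proof}
Take $q$ from the theorem above. Its degree is at most $s$, and only $v>J$ needs an argument. Since $|q|\le2$ at $0,h,\dots,sh$, Newton's interpolation formula on these points gives
\[
|q(v)|\le\sum_{j\le s}2^{j+1}\binom{v/h}{j}\le2^{s+1}(v/J)^s\sum_{j\le s}\frac{s^j}{j!}\le2(2ev/J)^s\le(8v/J)^s.
\]
Newton's formula on $0,1,\dots,s$ writes $q(W_x)$ as a combination of the $\binom{W_x}j$, $j\le s$, with coefficients of magnitude at most $2^{j+1}$. Each $\binom{W_x}j$ is a sum of $\binom nj$ monomials.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Set $\eta=\eps^4/80$ and $h=1280b^2$. Let $s=2r$ be the least multiple of $4$ allowed by Lemma~\ref{lem:poly}, and take $q$ and $J$ from that lemma. Then $s=O(b^2\log(1/\eps))$ and $2^{-s}\le\eta$. Let $B=40b^2r$ and $A=2B$, so that $J=32A$.

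Condition on the component that generates each sample point. This divides the sample into at most $k$ groups, each i.i.d.\ from one component. Fix a group, let $\lambda$ be as in Lemma~\ref{lem:moment} for its component, and let $\hE$ denote the average over its points and their signs. Define
\[
\Gamma=\hE[\sigma f_x],\qquad\omega=\hE f_x,\qquad Q=\hE(W_x-\lambda)^s.
\]
By \eqref{eq:sample} and Markov's inequality, there is $m_0=n^{O(s)}$ with the following property. If the group has at least $m_0$ points, then with probability at least $1-\eta$,
\begin{equation}\label{eq:good}
\|Q-\E(W_x-\lambda)^s\|\le1,\qquad\|\hE[\sigma q(W_x)]\|\le\eta.
\end{equation}
We show that \eqref{eq:good} implies $\pE\Gamma\le\eps/2$ for every pseudo-expectation.

Lemma~\ref{lem:moment}, (R2) and (R4) give $Q\preceq(B\lambda+B^2)^r+1\preceq A^r\lambda^r+A^s$. Since $f_xW_x=0$, each sample point satisfies
\[
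f_x\lambda^s=f_x(W_x-\lambda)^s\preceq(W_x-\lambda)^s.
\]
Averaging gives $\omega\lambda^s\preceq Q$. Put $T=\omega\lambda^r$. Multiplying by $\omega$ and using $0\preceq\omega\preceq1$, we get
\[
T^2\preceq\omega Q\preceq A^rT+A^s\preceq\tfrac12T^2+\tfrac32A^s.
\]
It follows that $T^2\preceq3A^s$, and then that $\omega Q\preceq3A^s$. By (R4),
\begin{equation}\label{eq:damped}
\omega^2\,\hE W_x^s\preceq2^{s-1}(\omega^2Q+T^2)\preceq3(2A)^s.
\end{equation}

We now bound $\Gamma$ in two ways. Lemma~\ref{lem:poly}, (R3) and \eqref{eq:good} give
\[
\pm\Gamma\preceq2\eta+(8/J)^s\,\hE W_x^s.
\]
Also $\pm\Gamma\preceq\omega$, so $\pm\Gamma^3\preceq\omega^3\preceq\omega^2$. Multiplying the two bounds and applying \eqref{eq:damped},
\[
\Gamma^4\preceq2\eta+3(16A/J)^s=2\eta+3\cdot2^{-s}\le5\eta.
\]
This derivation multiplies only a constant number of inequalities, each of level $(O(s),O(1))$. So it holds at a level $(d,a)$ with $d=O(s)$ and an absolute constant $a\ge2$. Two applications of Cauchy--Schwarz give $\pE\Gamma\le(5\eta)^{1/4}=\eps/2$.

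Finally, $\pE\Gamma\le1$ always holds, and the groups with fewer than $m_0$ points contain at most $km_0$ points in total. Hence $\Rad_{m,d,a}(\D)\le\eps/2+\eta+km_0/m$. This is at most $\eps$ for $m=\lceil4km_0/\eps\rceil$.
\end{proof}

\section{Hidden Markov Models}

\begin{proposition}\label{prop:hmm}
There are $a=\polylog(n/\eps)$ and $m=(nw)^{\polylog(n/\eps)}$ such that $\Rad_{m,0,a}(\D)\le\eps$ for every hidden Markov model $\D$ with $w$ states.
\end{proposition}

The proof expands $f_x$ along a binary tree of intervals, in analogy with the Hoeffding decomposition used for product distributions in \cite{BOW}. The coefficients of the expansion are conditional probabilities. We replace them by sample averages and prove by induction that these averages are nearly consistent with one another. In this section, level $a$ means level $(0,a)$. We set
\[
H=\lceil\log n\rceil,\quad\rho=\frac98,\quad\kappa=\frac{\eps}{216n^2},\quad K=\lceil C\log^2(n/\eps)\rceil,\quad\Lambda=2K(H+1),
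\]
where the constant $C$ is large enough that
\begin{equation}\label{eq:K}
2(5K+5)^H\rho^{-K}\le\kappa^2.
\end{equation}

\paragraph{The tree.}
Split $[n]$ recursively into halves, as evenly as possible. A \emph{node} $u$ consists of one of the resulting intervals $I=\{i+1,\dots,j\}$ and a pair of states. Its height is $\lceil\log|I|\rceil$. A path $\pi$ \emph{visits} $u$ if $(\pi_i,\pi_j)$ is that pair. There are at most $N=2nw^2$ nodes. A path that visits a non-leaf $u$ also visits one node on each half of $I$. We call these the children $L$ and $R$; they depend on the path.

We first remove rare nodes. While there is a remaining node $u$ for which the probability of visiting $u$ and no deleted node is below $\eps/(4N)$, delete $u$. Call a path \emph{kept} if it visits no deleted node. A path is kept with probability at least $1-\eps/4$. For each remaining $u$, it is kept and visits $u$ with probability at least $\eps/(4N)$. From now on we consider only kept paths and remaining nodes.

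Let $\E_u$ be the expectation over the segment $\pi_i,\dots,\pi_j$, conditioned on the path being kept and visiting $u$. Given $\pi_i$ and $\pi_j$, the event of being kept is the intersection of an event about the states inside the segment and an event about those outside it. So the inside and the outside remain independent. In particular, under $\E_u$ and given $L$ and $R$, the two halves are independent with laws $\E_L$ and $\E_R$.

Let $\hE_u$ be the average over the kept sample paths that visit $u$. Write $f_u=f_{x,I}$ for such a path, and put $p_u=\hE_uf_u$. Then $0\preceq p_u\preceq1$. We have $f_u=p_u$ at a leaf and $f_u=f_Lf_R$ elsewhere.

\paragraph{The expansion.}
For each segment through $u$, we define polynomials in the $p$'s. For degrees and norms, the $p$'s are treated as formal variables. Let $g_{u,0}=p_u$. For $1\le t\le K$, let $g_{u,t}=0$ at a leaf, and elsewhere let
\begin{equation}\label{eq:g}
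g_{u,t}=\sum_{i+j=t}g_{L,i}\,g_{R,j}+\one[t=1]\,(p_Lp_R-p_u).
\end{equation}
Put $r_{u,t}=f_u-\sum_{i<t}g_{u,i}$. At a non-leaf and for $t\ge2$, we have $\sum_{i<t}g_{u,i}=\sum_{i+j<t}g_{L,i}g_{R,j}$, so
\[
r_{u,t}=r_{L,t}f_R+\sum_{i<t}g_{L,i}\,r_{R,t-i}.
\]
Let $e_{u,1}=1$. For $2\le t\le K$, let $e_{u,t}=0$ at a leaf, and elsewhere let
\begin{equation}\label{eq:e}
e_{u,t}=(K+1)\Big(e_{L,t}+\sum_{i<t}g_{L,i}^2\,e_{R,t-i}\Big).
\end{equation}
By induction on the height $h$ of $u$, for $t\ge1$,
\[
\deg g_{u,t}\le t(h+1),\quad\deg e_{u,t}\le2t(h+1),\quad\|g_{u,t}\|\le(K+3)^{th},\quad\|e_{u,t}\|\le(K+3)^{2th}.
\]
Induction with (R4) also gives $r_{u,t}^2\preceq e_{u,t}$ for every sample path through $u$. Each height adds $O(\Lambda)$ to the level. Thus, at level $O(\Lambda H)$,
\begin{equation}\label{eq:point}
\pm(f_u-T_u)\preceq\Err_u,\qquad\text{where }T_u=\sum_{t<K}g_{u,t}\text{ and }\Err_u=\tfrac12(\kappa+e_{u,K}/\kappa).
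\end{equation}

\paragraph{The sample.}
Call the signed sample \emph{good} if every node $u$ is visited and $\|\hE_uP-\E_uP\|\le\kappa$ for each of the polynomials
\[
P=T_u,\quad\sigma T_u,\quad\Err_u,\quad T_LT_R,\quad\Err_L+\Err_R+\Err_L\Err_R.
\]
The last two apply only at non-leaves, and $\E_u[\sigma T_u]=0$. Given which sample paths are kept and visit $u$, their segments are i.i.d. So by \eqref{eq:sample} and a union bound, a sample of size $m=(NK/\kappa)^{O(\Lambda)}$ is good with probability at least $1-\eps/4$.

Assume that the sample is good. Put $\bar T_u=\E_uT_u$ and $\mu_u=\E_u\Err_u+2\kappa$. Averaging \eqref{eq:point} gives
\begin{equation}\label{eq:avg}
\pm(p_u-\bar T_u)\preceq\mu_u,\qquad\hE_u[\sigma f_u]\preceq\mu_u.
\end{equation}
By (R1) and \eqref{eq:point}, $\pm(f_Lf_R-T_LT_R)\preceq\Err_L+\Err_R+\Err_L\Err_R$. Averaging this and using the independence of the halves gives
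\[
\pm\big(p_u-\E_u[\bar T_L\bar T_R]\big)\preceq\E_u[\mu_L+\mu_R+\mu_L\mu_R].
\]
Similarly, \eqref{eq:avg} gives $\pm(p_Lp_R-\bar T_L\bar T_R)\preceq\mu_L+\mu_R+\mu_L\mu_R$. Hence the inconsistency $\delta_u=\E_u[p_Lp_R]-p_u$ satisfies, at level $O(\Lambda H)$,
\begin{equation}\label{eq:delta}
\pm\delta_u\preceq2\,\E_u[\mu_L+\mu_R+\mu_L\mu_R].
\end{equation}

\paragraph{Restoring orthogonality.}
The $g_{u,t}$ would be orthogonal if all the $\delta$'s were zero. We compensate for them with an auxiliary process, whose expectation we denote by $\E_u^*$. Let $\gamma=1/(2n)$ and $\delta_u'=(1-\gamma)\delta_u/\gamma$. Leaves are unchanged, and $g_{u,0}=p_u$ as before. At a non-leaf $u$, the process does one of the following.
\begin{itemize}
\item With probability $\gamma$, it stops. It sets $Q=p_u-\delta'_u$, $g_{u,1}=Q-p_u$, and $g_{u,t}=0$ for $t\ge2$.
\item Otherwise it draws $(L,R)$ as under $\E_u$, runs independently at $L$ and at $R$, applies \eqref{eq:g}, and sets $Q=p_Lp_R$.
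\end{itemize}
By the choice of $\delta'_u$, we have $\E_u^*Q=p_u$.

Under $\E^*_u$, the $g_{u,t}$ are pairwise orthogonal and have mean zero for $t\ge1$. Indeed, $Q-p_u$ has mean zero and depends only on the first step. Given that step, the products $g_{L,i}g_{R,j}$ with $(i,j)\ne(0,0)$ have mean zero and are pairwise orthogonal, by induction. Define $F_u=\sum_{t=0}^K\rho^t\,\E_u^*g_{u,t}^2$. Expanding by orthogonality and adding the terms with $i+j>K$ gives
\begin{equation}\label{eq:F}
F_u\preceq p_u^2+\rho\,(\E_u^*Q^2-p_u^2)+(1-\gamma)\,\E_u\big[F_LF_R-(p_Lp_R)^2\big].
\end{equation}
With probability $(1-\gamma)^{|I|-1}\ge1/2$ the process never stops, and conditioned on this it has the law $\E_u$. Therefore
\begin{equation}\label{eq:compare}
\sum_{t=0}^K\rho^t\,\E_ug_{u,t}^2\preceq2F_u.
\end{equation}

We bound $F_u$ using the function $\phi(p)=(3+6p-p^2)/8$, chosen so that $\phi(p)+(\rho-1)p^2$ is affine. With $\alpha=1-p$ and $\alpha'=1-p'$, direct expansion gives
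\begin{gather*}
\phi(p)=1-\tfrac12\alpha-\tfrac18\alpha^2,\qquad\phi(p)-p^2=\tfrac38\alpha(1+3p),\\
\phi(pp')-\phi(p)\phi(p')=\tfrac1{64}\,\alpha\alpha'(3\alpha+12\alpha'+9\alpha p').
\end{gather*}
So $p_u^2\preceq\phi(p_u)\preceq1$ and $\phi(p_L)\phi(p_R)\preceq\phi(p_Lp_R)$ at constant level.

\begin{lemma}\label{lem:induct}
On a good sample, every node $u$ of height $h$ satisfies, at level $O(\Lambda H)$,
\begin{enumerate}
\item[(a)] $F_u\preceq\phi(p_u)+\tau_h$, where $\tau_h=54\cdot4^h\kappa\le1$;
\item[(b)] $\rho^t\,\E_ue_{u,t}\preceq2(5K+5)^h$ for $1\le t\le K$.
\end{enumerate}
In particular, $\mu_u\preceq3\kappa$.
\end{lemma}

\begin{proof}
The last claim follows from (b) and \eqref{eq:K}. Both (a) and (b) hold at leaves. Let $u$ be a non-leaf, and assume them at all smaller heights.

Claim (b) is trivial for $t=1$. For $t\ge2$, claim (a) for $L$ and \eqref{eq:compare} give $\sum_i\rho^i\E_Lg_{L,i}^2\preceq4$. By \eqref{eq:e} and the independence of the halves,
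\[
\rho^t\,\E_ue_{u,t}\preceq(K+1)(1+4)\cdot2(5K+5)^{h-1},
\]
which is (b).

For (a), note that $\mu_L,\mu_R\preceq3\kappa$ and $\mu_L\mu_R\preceq3\kappa\mu_R\preceq3\kappa$. So \eqref{eq:delta} gives $\pm\delta_u\preceq18\kappa$, and hence $\pm\delta_u'\preceq\beta$ for $\beta=18\kappa/\gamma\le1$. The identity
\[
2\beta\big(\beta^2-(\delta'_u)^2\big)=(\beta+\delta'_u)^2(\beta-\delta'_u)+(\beta-\delta'_u)^2(\beta+\delta'_u)
\]
shows that $(\delta'_u)^2\preceq\beta^2$. When the process stops at $u$, we therefore have
\[
\phi(Q)-Q^2=\phi(p_u)-p_u^2+\tfrac38\big((6p_u-2)\delta'_u-3(\delta'_u)^2\big)\succeq-3\beta.
\]
When it does not stop,
\[
F_LF_R\preceq(\phi(p_L)+\tau_{h-1})F_R\preceq(\phi(p_L)+\tau_{h-1})(\phi(p_R)+\tau_{h-1})\preceq\phi(Q)+3\tau_{h-1}.
\]
Thus the last term of \eqref{eq:F} is bounded by $\E_u^*[\phi(Q)-Q^2]+3\tau_{h-1}+3\gamma\beta$, and
\[
F_u\preceq\E_u^*\big[\phi(Q)+(\rho-1)Q^2\big]-(\rho-1)p_u^2+3\tau_{h-1}+54\kappa.
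\]
The expression in brackets is affine in $Q$, and $\E_u^*Q=p_u$. So the right side equals $\phi(p_u)+3\tau_{h-1}+54\kappa$, which proves (a).

It remains to bound the level. We never multiplied two inequalities that both came from the inductive hypothesis. Each such inequality was multiplied only by a constant number of factors that are explicit sums of squares at level $O(\Lambda)$, such as $F_R$, $\mu_R$, $\E_Lg_{L,i}^2$ and $(\beta\pm\delta'_u)^2$. All other inequalities used have level $O(\Lambda H)$. So each height adds $O(\Lambda)$ to an initial level of $O(\Lambda H)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hmm}]
Take $m$ as above and $a=O(\Lambda H)$. The nodes with $I=[n]$ partition the kept sample paths. On a good sample, each of them satisfies $\hE_u[\sigma f_u]\preceq3\kappa$, by \eqref{eq:avg} and Lemma~\ref{lem:induct}. Paths that are not kept contribute at most $\eps/4$ to $\Rad_{m,0,a}(\D)$, and so do samples that are not good. The total is at most $\eps/2+3\kappa\le\eps$.
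\end{proof}

\section{Agnostic Learning of Disjunctions}\label{sec:learn}

We now turn a bound on $\Rad$ into a learner. The prediction rule is the random-playout rule from online learning \cite{CS,RS}.

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
We first check that $\Psi_X$ can be computed. There are $N=n^{O(d)}(mn)^{O(a)}$ generators of level $(2d,2a)$. The inner product of two of them under uniform $z$ can be found exactly by dynamic programming over $i=1,\dots,n$, with one counter for each of at most $4a$ tests. These inner products determine all linear relations among the generators. So we can choose bases of $V_{d,a}$ and $V_{2d,2a}$ that consist of generators and include $1$. Then $\Psi_X(\sigma)$ is the value of a semidefinite program whose variables are the values of $\pE$ on the nonconstant basis elements of $V_{2d,2a}$.

These values lie in $[-1,1]$, since $\pm2gg'\preceq g^2+(g')^2\preceq2$ for generators $g,g'$ of level $(d,a)$. The expectation over uniform $z$ is a feasible point whose moment matrix is positive definite, with rational entries of $O(n)$ bits. Hence the feasible set contains a known ball of radius $2^{-\poly(N)}$. The ellipsoid method \cite{GLS} therefore approximates $\Psi_X(\sigma)$ within $\eps$ in time $\poly(N,\log(1/\eps))$.

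For a label $y$, put $\tau=1-2y$. If $F$ takes values in $[0,1]$, then the hypothesis $1-F$ has error $\E[1-y]-\E[\tau F(x)]$. Draw $m$ examples $(x^j,y^j)$ and uniform signs $\sigma$. For $t\le m$ and a point $x$, let $X'$ be the sample with $x^t$ replaced by $x$, and define
\[
F_t(x)=\tfrac12\big(\Psi_{X'}(\tau_{<t},+1,\sigma_{>t})-\Psi_{X'}(\tau_{<t},-1,\sigma_{>t})\big).
\]
Since $0\le\pE f_x\le1$, we have $F_t(x)\in[0,1]$. The function $F_t$ is independent of the $t$-th example, and
\[
\tau_tF_t(x^t)=\Psi_X(\tau_{\le t},\sigma_{>t})-\E_{\sigma_t}\Psi_X(\tau_{<t},\sigma_{\ge t}).
\]
After taking expectations, the sum over $t$ telescopes. For a fresh example $(x,y)$,
\[
\frac1m\sum_{t=1}^m\E[\tau F_t(x)]=\frac1m\E\,\Psi_X(\tau_1,\dots,\tau_m)-\Rad_{m,d,a}(\D)\ge\max_z\E[\tau f_x(z)]-\eps.
\]
Choose $t$ uniformly and use the hypothesis $1-F_t$, computed within $\eps$ and clipped to $[0,1]$. Its expected error is at most $\opt+2\eps$. By Markov's inequality, its error is at most $\opt+3\eps$ with probability at least $\eps/4$. Generate $O(1/\eps)$ such hypotheses independently, estimate their errors within $\eps/2$ on fresh examples, and return the best.
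\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:hmm}]
Apply Lemma~\ref{lem:learn} with $\eps/4$ in place of $\eps$, using the parameters of Proposition~\ref{prop:mix} and Proposition~\ref{prop:hmm}, respectively.
\end{proof}

We end with two remarks on the bounds in Theorem~\ref{th:main}. First, $\M(1,1)$ contains the uniform distribution. On that distribution, a running time of $n^{o(\log(1/\eps))}$ would give an $n^{o(t)}$-time algorithm for learning $t$-sparse parities with noise \cite[Section~5]{FK}.

Second, suppose that an algorithm for $\M(k,1)$ had our running time but used only $k^{1-\alpha}n^{O(\log(1/\eps))}$ examples, for a constant $\alpha>0$. Choose $k=n^{O(\log(1/\eps))}$ large enough that it uses at most $\eps k$ examples. Draw $k$ examples from an arbitrary distribution, and run the algorithm on their empirical distribution, whose marginal is a mixture of $k$ point masses. The hypothesis is independent of the examples that the algorithm did not see, of which there are at least $(1-\eps)k$. So with high probability its true error is within $O(\eps)$ of its empirical error, and the empirical optimum is at most $\opt+\eps$. Such an algorithm would therefore agnostically learn disjunctions on every distribution in time $n^{O(\log(1/\eps))}$.

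\end{document}
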